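# The Memory Needed to Iterate Huard's Correction

Claude

*Autonomous unpublished manuscript*

This letter takes up the modified theorem of P. Huard [1] on partially linear convex programs. That theorem recovers a primal solution by a single correction. If $(\bar x,\bar v)$ solves the dual program and $\bar y$ is a multiplier of the dual at that point, then $\bar x-\bar y$ solves the primal. The Hessian of the Lagrangian in the nonlinear variables must be invertible.

We ask what remains when invertibility is required only of each function separately, in its own nonlinear variables. This covers all convex quadratic objectives and constraints. We assume that the primal minimum exists and equals the dual maximum, which is automatic for quadratic data. The corrected point is then a new dual solution, and it can be corrected in turn. At each step we use the shortest multiplier compatible with the last $r$ dual solutions.

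We find that after $N\ge r\ge2$ corrections the worst-case error is, up to constant factors,
$$\bigl(e^{\Theta(r)}N\bigr)^{-1/(2^p-2)},$$
where $p\ge 2$ is a degree of singularity defined below. Unlimited memory therefore always gives geometric convergence, with no constraint qualification. No bounded memory changes the exponent of $N$. For each $p$, one quadratic program gives the lower bound for all $r\ge2$, from suitable starting points. With a program depending on $r$, the slow starting points fill an open set.

For $r=1$ the iteration is Newton's method for inequalities, due to Pshenichnyi and Robinson [3, 4]. For general $r$ it is an instance of the Polyak minorant method of Devanathan and Boyd [5]. They prove convergence, obtain a geometric rate under a linear error bound, and observe numerically that memory helps. Pang [6] proves acceleration by stored half-spaces for regular intersections. Without regularity, the Hölder error bounds of Wang and Pang [7] and the argument of Borwein, Li and Yao [8] lead to a power of $N$ which takes no account of memory. Our contributions are the exponential gain in $r$ and the lower bounds for every finite memory.

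## Notations

Norms and distances are Euclidean. The linearization of a function $c$ at $x$ is written
$$c[x](x')=c(x)+\nabla c(x)\cdot(x'-x).$$
The letters $C<\infty$ and $\theta\in(0,1)$ denote constants which may be enlarged from line to line.

A convex $C^2$ function has *null space* $Z$ if its Hessian has kernel $Z$ at every point. After a linear change of variables, this is Huard's hypothesis applied to that one function. Having a null space is preserved by nonnegative combinations and by restriction to affine subspaces. Taylor's formula gives, on bounded sets,
$$C^{-1}\operatorname{dist}(x'-x,Z)^2\le c(x')-c[x](x')\le C\operatorname{dist}(x'-x,Z)^2. \tag{1}$$

## Corrections of a dual solution

Let $f$ and the components of $a$ be convex $C^2$ functions on a Euclidean space, each having a null space. The dual programs of [1, 2] are as follows.

*Problem I.* Minimize $f(x)$ subject to $a(x)\le0$.

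*Problem II.* Maximize $g(x,v)=f(x)+v^Ta(x)$ subject to $\nabla_xg(x,v)=0$ and $v\ge0$.

Let $(\bar x,\bar v)$ solve Problem II. **We assume that Problem I has a minimum equal to $g(\bar x,\bar v)$.**

Let $H$ be the Hessian of $g(\cdot,\bar v)$ at $\bar x$. By (1), the minimizers of this function form the affine space $E=\bar x+\ker H$. Hence $(x,\bar v)$ solves Problem II for every $x\in E$. If $\bar v_i>0$, then $a_i$ is affine on $E$.

Denote by $c_1,c_2,\dots$ the restrictions to $E$ of all the $a_i$, together with those of the $-a_i$ for which $\bar v_i>0$. The solutions of Problem I form the set
$$X=\{x\in E:\ c_i(x)\le0\text{ for all }i\}.$$
Put $d(x)=\operatorname{dist}(x,X)$ and $\operatorname{res}(x)=\max(0,c_1(x),c_2(x),\dots)$.

For $x\in E$, Huard's conditions on a multiplier $y$ at $(x,\bar v)$ are
$$Hy=0,\qquad a(x)-a'(x)y\le0,\qquad \bar v^T\bigl(a(x)-a'(x)y\bigr)=0.$$
They say exactly that $x-y$ lies in the polyhedron
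$$P(x)=\{x'\in E:\ c_i[x](x')\le0\text{ for all }i\}\supseteq X.$$
Under Huard's hypothesis all the $c_i$ are affine, so $P(x)=X$.

The *sequence with memory $r$* starts at $x_0\in E$ and continues by
$$x_{N+1}=\text{the point nearest to }x_N\text{ in }\bigcap_{\max(0,N-r+1)\le i\le N}P(x_i). \tag{2}$$
Write $d_N=d(x_N)$. Projection onto a convex set containing $X$ does not increase the distance to any point of $X$, and
$$|x_{N+1}-x_N|^2\le d_N^2-d_{N+1}^2. \tag{3}$$
In particular, if $d_N\to0$, the sequence converges to a point of $X$ at distance at most $2d_N$ from $x_N$.

Place the origin at a point of $X$. We say that the system has *depth at most $p$* if there are nonnegative combinations $q_1,\dots,q_p$ of the $c_i$, with null spaces $T_1\supseteq\dots\supseteq T_p$, such that
$$q_l(0)=0,\qquad \nabla q_l(0)\perp T_{l-1}\qquad(T_0=E), \tag{4}$$
$$d(x)\le C\operatorname{res}(x)\quad\text{on each bounded subset of }T_p. \tag{5}$$
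This is a version of the degree of singularity in [7], obtained by facial reduction [10].

The depth is finite. Start with $q_0=0$ and apply Motzkin's alternative, on $T_l$, to the constraints active at $0$. There are two cases.

- Some nonnegative combination $q$ of them is not affine on $T_l$ and has $\nabla q(0)\perp T_l$. Then $q_{l+1}=q_l+q$ has a strictly smaller null space.
- Some point of $X\cap T_l$ satisfies strictly all the constraints which are not affine on $T_l$. Then (5) holds on $T_l$. Indeed, Hoffman's bound [11] lets us satisfy the affine constraints by a move of length $O(\operatorname{res}(x))$. A further such move toward that point satisfies the others.

Every $T_l$ contains the directions in which all the data are linear. So the depth is at most the nullity of the matrix in Huard's modified theorem.

## Recovery theorem

*Let $p\ge2$ and $\gamma=2^p-2$.*

1) *Under the assumptions above, suppose the depth is at most $p$. For each bounded set of starting points there are $C$ and $\theta<1$, independent of $r$, such that*
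$$d_N^{\,\gamma}\le C\,\frac{\theta^{\,r}}{N}\qquad(1\le r\le N).$$
*In particular, the sequence with unlimited memory converges geometrically.*

2) *There is a program with convex quadratic data, with $\dim E=p+3$ and depth at most $p$, and a constant $c>0$, with the following property. For every $r\ge2$, some starting point with $d_0\le3$ gives*
$$d_N^{\,\gamma}\ge c\,\frac{16^{-r}}{N}\qquad(N\ge1).$$
*This program has a unique solution and a strictly feasible point, and its constraint gradients are everywhere independent.*

For the program in 2), a memory of order $\log(1/\varepsilon)$ reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ corrections. A memory $r\ge2$ of smaller order needs at least $\varepsilon^{-\gamma+o(1)}$ corrections in the worst case.

## Proof

### 1) The upper bound

All the sequences stay in a fixed ball. Put $|x|_l=\operatorname{dist}(x,T_l)$, so that $|x|_0=0$.

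If $x'\in P(x)$, then $q_l[x](x')\le0$, and (1) gives $q_l(x')\le C|x'-x|_l^2$. On the other hand, (1) at the origin and (4) give $q_l(x')\ge C^{-1}|x'|_l^2-C|x'|_{l-1}$. Thus, for some $K\ge1$,
$$|x'|_l^2\le K\bigl(|x'|_{l-1}+|x'-x|_l^2\bigr)\qquad(x'\in P(x),\ 1\le l\le p). \tag{6}$$
Also $\operatorname{res}(x')\le C|x'-x|^2$. Applying (5) to the projection of $x'$ on $T_p$, we get
$$d(x')\le C\bigl(|x'|_p+|x'-x|^2\bigr). \tag{7}$$

Consider $x_M,\dots,x_{M+r}$. Each of these points lies in $P(x_i)$ for every earlier $x_i$ among them. By (3), the steps between them have length at most
$$\delta=(d_M^2-d_{M+r}^2)^{1/2}.$$
If $\delta=0$, then $x_M\in P(x_M)$, so $x_M\in X$. Suppose $\delta>0$. Using (6) for consecutive points, induction on $l$ gives
$$|x_j|_l\le C\delta^{2^{1-l}}\qquad(M<j\le M+r). \tag{8}$$

We improve this for half of the indices. For an integer $m\ge1$, set $\eta_1=2^{-m}\delta$ and $\eta_l=(2K\eta_{l-1})^{1/2}$. Then
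$$2^{-m}\delta^{2^{1-l}}\le\eta_l\le2K(2^{-m}\delta)^{2^{1-l}}.$$
Call $j\in(M,M+r]$ *bad of level $l$* if $l$ is the first index with $|x_j|_l>\eta_l$. In that case $K|x_j|_{l-1}\le|x_j|_l^2/2$, so (6) yields
$$|x_j-x_i|_l\ge |x_j|_l/\sqrt{2K}\qquad(M\le i<j).$$
The bad points of level $l$ in a shell $R<|x|_l\le2R$ are therefore separated by at least $R/\sqrt{2K}$ in $E/T_l$. Comparing volumes bounds their number by a constant. By (8), at most $m+C$ shells are needed at each level. Hence there are at most $C_1m$ bad indices in all.

Take $m=\lfloor r/(2C_1)\rfloor$, and use (8) directly if this is zero. With (7), we find at least $r/2$ indices $j\in(M,M+r]$ for which
$$d_j\le C(\theta^r\delta)^{2^{1-p}}+C|x_j-x_{j-1}|^2. \tag{9}$$

First take $M=0$. If the first term on the right is the larger for one such $j$, then $d_r\le C\theta^r$ after enlarging $\theta$. Otherwise (3) and boundedness give $d_j^2\le C(d_{j-1}^2-d_j^2)$ for all these $j$. The distance then contracts by a fixed factor at least $r/2$ times. In both cases
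$$d_r\le C\theta^r. \tag{10}$$

For $M\ge r$ we now have $\delta\le C\theta^r$. Hence $\delta^2\le C(\theta^r\delta)^{2^{1-p}}$, and the last term of (9) is absorbed in the first. Put $D_i=d_{ir}^2$ and $b=C\theta^{2r}$. For $C$ large enough, (9) and (10) give
$$D_1^{\gamma/2}\le b,\qquad D_{i+1}^{1+\gamma/2}\le b\,(D_i-D_{i+1})\qquad(i\ge1).$$

As long as $D_i>0$, put $U_i=bD_i^{-\gamma/2}\ge1$. Since $\gamma/2\ge1$,
$$U_{i+1}/U_i\ge D_i/D_{i+1}\ge1+1/U_{i+1}.$$
If $U_{i+1}\le2U_i$, this gives $U_{i+1}-U_i\ge1/2$. Otherwise the increment is at least $1$. Thus $U_i\ge i/2$.

Taking $i=\lfloor N/r\rfloor$ gives $d_N^\gamma\le4rb/N$. Enlarging $\theta$ and $C$ absorbs the factor $r$ and proves the bound. With unlimited memory, the first $N$ steps are those of memory $N$.

### 2) The lower bound

**Passing from a system to a program.** Let $c(x)\le0$ be a convex quadratic system whose only solution is $0$. Consider
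$$\text{minimize }|\sigma|^2\quad\text{subject to}\quad c(x)-\sigma\le0. \tag{11}$$
This program has the last three properties stated in 2). A dual feasible point has $v=2\sigma$. Comparing with $x=0$ shows that its value is at most $-|\sigma|^2$. So the dual solutions are exactly the points with $\sigma=v=0$. Then $E=\{\sigma=0\}$, and the system on $E$ is $c(x)\le0$. It is therefore enough to construct a system.

To verify a step of (2), we check two things. The point $x_{N+1}$ must satisfy all the stored inequalities. The vector $x_N-x_{N+1}$ must be a nonnegative combination of the gradients of those which hold with equality.

**A slow chain.** We use the familiar constraints (see [8, Example 3.1])
$$w_{j+1}^2-w_j\le0\qquad(1\le j<p), \tag{12}$$
and write $u=w_1$ and $t=w_p$. Let $\eta>0$ be small, depending only on $p$, and let $\Pi\ge1$. Call a positive vector $w$ *admissible* if
$$t^\gamma\le\eta\,\Pi^{-2},\qquad 0\le\rho_j:=1-w_j/w_{j+1}^2\le\eta^{1/2}t^\gamma\quad(1\le j<p).$$

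**Lemma.** *For admissible $w$ and $F\in[1/4,\Pi]$ there is an admissible $w'$, depending continuously on $(w,F)$, such that:*

(a) *$w_j'=(1-e_j)w_j$ with $0<e_j\le C\Pi t^\gamma$, where $C$ depends only on $p$;*

(b) *the linearizations of (12) at $w$ vanish at $w'$;*

(c) *$w-w'=Fu\,\nabla u+\sum_{j<p}m_j\nabla(w_{j+1}^2-w_j)$ with all $m_j>0$.*

*Proof.* Put $\nu_j=m_jw_j$ and $\nu_p=0$. The equations in (b) and (c) read
$$2e_{j+1}=\rho_j+(1-\rho_j)e_j,\qquad \nu_j=\tfrac12(1-\rho_j)(e_{j+1}w_{j+1}^2+\nu_{j+1}),\qquad e_1u^2+\nu_1=Fu^2.$$
The first two make every $e_j$ and $\nu_j$ an affine function of $e_1$. As $\eta\to0$ we have, uniformly in $\Pi$,
$$e_j=(1+o(1))2^{1-j}e_1+o(t^\gamma),\qquad u^2=(1+o(1))t^{\gamma+2}.$$
Moreover $w_j\le t^2$ for $j<p$. After division by $t^2$, the third equation becomes
$$(1+o(1))4^{1-p}e_1+o(t^\gamma)=(1+o(1))Ft^\gamma.$$
Its unique solution gives $e_j=(1+o(1))2^{2p-1-j}Ft^\gamma$. This proves (a), continuity, and $m_j>0$. Finally,
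$$\rho_j'=e_{j+1}^2/(1-e_{j+1})^2\le C\eta t^\gamma,$$
so $w'$ is admissible when $\eta$ is small. ∎

Let $w^0,w^1,\dots$ be generated by the lemma from any numbers $F_N\in[1/4,\Pi]$. By (a),
$$t_N^{-\gamma}\le t_0^{-\gamma}+C\Pi N. \tag{13}$$
All earlier linearizations of (12) remain satisfied. Indeed, by (b), the one taken at $w^i$ with $i<N$ has at $w^N$ the value
$$(w^N_{j+1}-w^{N-1}_{j+1})^2-(w^N_{j+1}-w^i_{j+1})^2.$$
This is nonpositive because the coordinates decrease.

**The system.** The variables are $w\in\mathbb R^p$, $s=(s^{(1)},s^{(2)})\in\mathbb R^2$ and $z\in\mathbb R$. To (12) we add
$$\tfrac12(|s|^2+u^2)\le0,\qquad \tfrac12z^2\le0,\qquad z-s^{(2)}-1\le0. \tag{14}$$
The only solution is $0$. The combinations $q_1=|s|^2+u^2+z^2$ and $q_l=q_{l-1}+w_l^2-w_{l-1}$ show that the depth is at most $p$. The two constraints involving $z$ serve only to produce the first step.

The idea is as follows. The chain keeps $u$ almost constant, while $s$ slides along the boundary of an old inequality. Just before that inequality is forgotten, a new one appears whose boundary meets it at a distance of order $2^ru$. The point $s$ is thrown out to the intersection. Its return along the new boundary takes just long enough for the process to repeat.

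Put $\xi_N=(s_N,u_N)$. The linearization of the first constraint in (14) at time $i$ is the inequality
$$G_i(\xi):=2\,\xi_i\cdot\xi-|\xi_i|^2\le0.$$
Set $L=r-1$ and $\Pi=200\cdot4^L$. Choose $w^0$ with $t_0^\gamma=\eta\Pi^{-2}$ and all $\rho_j=0$. Below, $n$ runs through $0,L,2L,\dots$, and $n'=n+L$. The indices $n<N\le n'$ form the *block* of $n$.

**A fixed point.** We take as unknowns
$$F_N\in[\tfrac14,\Pi]\quad(N\ge0),\qquad A_n\in[\tfrac25,1],\qquad B_n\in[\tfrac1{20},2^{L+1}].$$
The $F_N$ determine the $w^N$. Put $\alpha_n=A_nu_n$, $\beta_n=B_nu_n$, and
$$h(\alpha,n,N)=\frac{2u_nu_N-u_n^2-\alpha^2}{2\alpha}.$$
If $s_n=(-\alpha,0)$ in an orthonormal frame, then $G_n(\xi_N)=0$ means that $s_N$ has first coordinate $h(\alpha,n,N)$.

We define new values of the unknowns, marked by tildes, for each block. In the estimates we take $u_n$ as the unit of length. By (a), $u_N=1+O(\eta)$ for $n\le N\le n'+1$, uniformly in $L$. The numerical bounds hold once $\eta$ is small, independently of $L$.

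(i) Let $\lambda=\alpha_{n'}+h(\alpha_{n'},n',n'+1)$. Then $\lambda=(1+A_{n'}^2)/(2A_{n'})+O(\eta)$ lies in $[0.99,1.5]$. Let $\psi\in(0,\pi/2)$ be the unique root of
$$\lambda\cos\psi-\beta_{n'}\sin\psi=u_n(u_{n'}-u_{n'+1})/\alpha_n. \tag{15}$$
The right side is positive and $O(\eta)$. Hence $\tan\psi<31$ and $\cos\psi>1/32$. It follows that $\tan\psi\ge0.98\cdot2^{-L-1}$, and so $\sin\psi\ge0.9\cdot2^{-L-1}$.

(ii) Put $h_*=\alpha_{n'}\cos\psi\in[0.012,1]$. Let $\tilde\alpha_n$ be the positive root of $h(\tilde\alpha_n,n,n')=h_*$. Then
$$\tilde\alpha_n=\sqrt{1+h_*^2}-h_*+O(\eta)\in[0.41,0.99].$$
For $n<N\le n'+1$, put $h_N=h(\tilde\alpha_n,n,N)$. These numbers decrease, and $h_N=h_*+O(\eta)\in[0.01,1.01]$.

(iii) For $N$ in the block, define $R_N\in[0.99,1.5]$ by
$$R_N^2=2h_Nh_{N+1}-h_N^2+2u_Nu_{N+1}-u_N^2.$$
Put $\tau_{n'}=\alpha_{n'}\sin\psi\in[2^{-L}/6,1]$. Determine the other terms of $\tau_{n+1},\dots,\tau_{n'+1}$ by
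$$\tau_N^2-2\tau_N\tau_{N+1}=R_N^2,\qquad \tau_N>0\qquad(n<N\le n'). \tag{16}$$
Then $\tau_{N+1}<\tau_N/2$. For $n<N<n'$ we have $\tau_N=\tau_{N+1}+(\tau_{N+1}^2+R_N^2)^{1/2}$, so $0.99\le\tau_N\le2\tau_{N+1}+1.5$. Put $\tilde\beta_n=\tau_{n+1}$. For every $L\ge1$,
$$1/12\le\tilde\beta_n\le2.5\cdot2^{L-1}.$$

(iv) For $N$ in the block, put
$$\mu_N=1-\frac{\tau_{N+1}}{\tau_N}=\frac12+\frac{R_N^2}{2\tau_N^2},\qquad \mu_N'=\frac{\mu_Nh_N+h_{N+1}-h_N}{\tilde\alpha_n},\qquad \tilde F_N=\mu_N+\mu_N'\frac{u_n}{u_N}.$$
We have $1/2<\mu_N\le41\cdot4^L$ and $0<\mu_N'\le2.5\mu_N$. Thus $\tilde F_N\in[1/4,\Pi]$.

The numbers $h_N,\tau_N,\lambda,\psi$ are local to the block. Finally, put $\tilde A_n=\tilde\alpha_n/u_n$, $\tilde B_n=\tilde\beta_n/u_n$, and
$$\tilde F_0=1+h(\alpha_0,0,1)/\alpha_0\in[0.9,4].$$

Every new value lies in its prescribed interval and depends continuously on finitely many old values. By the Schauder–Tychonoff theorem, a continuous self-map of a product of compact intervals has a fixed point. We take one and drop the tildes.

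**The sequence.** Let $(\mathbf i_0,\mathbf j_0)$ be the standard basis of $\mathbb R^2$. Define successive orthonormal frames by
$$\mathbf i_n=-\cos\psi\;\mathbf i_{n'}+\sin\psi\;\mathbf j_{n'},\qquad \mathbf j_n=-\sin\psi\;\mathbf i_{n'}-\cos\psi\;\mathbf j_{n'}. \tag{17}$$
Put $s_0=-\alpha_0\mathbf i_0$, $z_N=2^{1-N}(1+\beta_0)$, and
$$s_N=h_N\mathbf i_n+\tau_N\mathbf j_n\qquad(n<N\le n'). \tag{18}$$
By (ii), (iii) and (17), we have $s_{n'}=-\alpha_{n'}\mathbf i_{n'}$. Consequently $G_n(\xi_N)=0$ throughout each block.

Formula (18) also holds for $N=n'+1$. Indeed, the next block gives
$$s_{n'+1}-s_{n'}=\lambda\,\mathbf i_{n'}+\beta_{n'}\mathbf j_{n'}.$$
By (15), the $\mathbf i_n$-component of this vector is $h_{n'+1}-h_{n'}$. The equation $G_{n'}(\xi_{n'+1})=0$ then shows that the $\mathbf j_n$-component of $s_{n'+1}$ is the number $\tau_{n'+1}$ in (16).

Thus, for every $N$ in the block,
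$$G_n(\xi_{N+1})=G_N(\xi_{N+1})=0,$$
$$s_N-s_{N+1}=\mu_Ns_N+\mu_N's_n,\qquad F_Nu_N=\mu_Nu_N+\mu_N'u_n.$$
The inequality $G_n\le0$ is still stored, because $N-n\le r-1$. These equations, the lemma and $z_{N+1}=z_N/2$ give the required nonnegative combination for $x_N-x_{N+1}$.

At the first step $G_0(\xi_1)=0$, and both stored inequalities involving $z$ hold with equality. We have
$$s_0-s_1=F_0s_0-\beta_0\mathbf j_0,\qquad z_0-z_1=1+\beta_0.$$
So the three constraints (14) receive the positive multipliers $F_0$, $1/z_0$ and $\beta_0$.

**The other stored inequalities.** Those from (12) were checked after (13), and those from $z^2\le0$ are clear. Since $u_0\le1/\Pi$, we have $|s_N|\le2^{L+2}u_0\le1/100$. Hence $z_N-s_N^{(2)}<1$ for $N\ge2$.

It remains to prove $G_i(\xi_{N+1})\le0$ for $n<N\le n'$ and the stored indices $i\ne n,N$.

Suppose $n<i<N$. The coordinates $h_i,\tau_i,u_i$ of $\xi_i$ are positive, and all three decrease along the block. Therefore
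$$G_i(\xi_{N+1})\le G_i(\xi_{i+1})=0.$$

Suppose instead $N-L\le i<n$. Then $i$ lies in the preceding block, so $G_i(\xi_n)\le0$ by what has been proved. Also $n+2\le N+1\le n'$, so $0<\tau_{N+1}<\beta_n/2$. Consider
$$s_{N+1}-s_n=(\alpha_n+h_{N+1})\,\mathbf i_n+\tau_{N+1}\,\mathbf j_n.$$
Let $\lambda$ and $\psi$ belong to the preceding block. Then $\alpha_n+h_{N+1}=\lambda+O(\eta)>\lambda/2$, and (15) gives $\beta_n\sin\psi<\lambda\cos\psi$. By (17), both components of $s_{N+1}-s_n$ in the preceding frame are negative. So is $u_{N+1}-u_n$. Since $\xi_i$ has positive coordinates in that frame,
$$G_i(\xi_{N+1})\le G_i(\xi_n)\le0.$$

The constructed sequence is therefore the sequence (2). It has $d_0\le3$, and (13) gives
$$d_N^{-\gamma}\le t_N^{-\gamma}\le\Pi^2/\eta+C\Pi N\le C\,16^rN\qquad(N\ge1).$$
This proves the second half of the theorem. ∎

## The case where the starting point is perturbed

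The starting points above were specially chosen. If the program may depend on $r$, the same power of $N$ occurs on an open set.

**Theorem.** *For every $p\ge2$ and $r\ge1$ there is a convex quadratic program of the form (11), with $\dim E=p+2r+5$ and depth at most $p$, such that*
$$\liminf_{N\to\infty}N\,d_N^{\,\gamma}>0$$
*for the sequence with memory $r$, for all $x_0$ in a nonempty open subset of $E$. The solution lies in the closure of this subset.*

*Proof.* Let $n=2r+6$, and read indices modulo $n$.

**A family of cyclic sequences.** Let $\Lambda$ be the set of cyclic sequences of nonzero numbers with $\lambda_0=2$, $\lambda_1=1$, and
$$\lambda_{i+l}/\lambda_i<1/2\qquad\bigl(1\le l\le r,\ (i,l)\ne(0,1)\bigr). \tag{19}$$
We claim that $\operatorname{conv}\Lambda$ contains every sequence $\kappa$ such that
$$\kappa_0=2,\quad\kappa_1=1,\quad\kappa_i<2^{1-i}\ \ (2\le i\le r+1),\quad\kappa_i>0\ \ (n-r<i<n). \tag{20}$$

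Take $2\le k<k'\le n$ with $r\le k'-k\le n-r$. Choose negative terms on the arc $k,\dots,k'-1$ and positive terms on the complementary arc. Within each arc, let the absolute values fall by a factor greater than $2$ at each step, except from $\lambda_0$ to $\lambda_1$. Both arcs have at least $r$ terms, so the sequence belongs to $\Lambda$.

The first term of an arc, unless its index is $0$, may be made arbitrarily large in absolute value. Take $k'=k+r$. We find that the closed convex hull of $\Lambda$ recedes along the negative $i$-th axis for $2\le i\le n-r$, and along the positive $i$-th axis for $r+2\le i<n$.

Next take $k=r+2$ and $k'=n$. In the limit, the closed convex hull contains the sequence equal to $2^{1-i}$ for $0\le i\le r+1$ and to zero elsewhere. Hence (20) describes interior points of this hull within $\{\lambda_0=2,\lambda_1=1\}$. Such points belong to $\operatorname{conv}\Lambda$, as claimed.

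**The system.** For points $\zeta_0,\dots,\zeta_{n-1}$ of $\mathbb R^{n-1}$, define
$$\varphi_j(\zeta)=1+\frac{(\zeta-\zeta_{j+1})\cdot(\zeta_j-\zeta_{j+1})}{|\zeta_j-\zeta_{j+1}|^2}.$$
First let the points form a regular polygon with unit sides, centered at $0$. Then $\varphi_j(0)=3/2$, and
$$\kappa_i:=\varphi_j(\zeta_{j+i})=\frac32-\frac{\sin((2i-1)\pi/n)}{2\sin(\pi/n)}.$$
This sequence satisfies (20), for three reasons.

- We have $\kappa_2=1-\cos(2\pi/n)<1/2$.
- If $3\le i\le r+1$, then $n\ge10$, and the numerator is at least $\sin(5\pi/n)>3\sin(\pi/n)$. So $\kappa_i<0$.
- If $n-r<i<n$, the numerator is negative.

Now perturb the points so that they become affinely independent, while (20) still holds and $1<|\zeta_j-\zeta_{j+1}|^2\varphi_j(0)<2$ for every $j$.

Affine functions now correspond bijectively to their values at these points. By the claim and Carathéodory's theorem, $\varphi_j$ is a positive combination of a linearly independent family $\mathcal F_j$ of affine functions $\ell$ with $(\ell(\zeta_{j+i}))_i\in\Lambda$. These functions all vanish at $2\zeta_{j+1}-\zeta_j$, so their gradients are independent too.

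With $s\in\mathbb R^{n-1}$, add to (12) the constraints
$$\tfrac12\bigl(\nabla\ell\cdot s+\ell(0)u\bigr)^2\le0\qquad\Bigl(\ell\in\bigcup_j\mathcal F_j\Bigr). \tag{21}$$
They imply $\nabla\varphi_j\cdot s+\varphi_j(0)u=0$ for every $j$. Multiplying by $|\zeta_j-\zeta_{j+1}|^2$ and summing gives $u=0$. Then $s=0$, because the edges $\zeta_j-\zeta_{j+1}$ span the space. The sum of the forms (21) is thus positive definite in $(s,u)$. As before, $X=\{0\}$ and the depth is at most $p$.

**One step.** Use the lemma with $\Pi=2$. Let $w$ be admissible with $t$ small, and let $\zeta=s/u$ be near $\zeta_j$. For small $e$, define $\zeta'=\zeta-\sum_{\ell\in\mathcal F_j}\mu_\ell\nabla\ell$ by the equations
$$\nabla\ell\cdot\zeta'+(1-e)\ell(0)=\ell(\zeta)/2\qquad(\ell\in\mathcal F_j).$$
The $\mu_\ell$ are affine functions of $(\zeta,e)$. At $(\zeta_j,0)$ they are positive, $\zeta'=\zeta_{j+1}$, and
$$\sum_\ell\mu_\ell\,\ell(0)=|\zeta_j-\zeta_{j+1}|^2\varphi_j(0)\in(1,2).$$
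Take for $e$ the number $e_1(w,F)$ of the lemma. By the intermediate value theorem, some $F\in[1,2]$ satisfies $F=\sum_\ell\mu_\ell\,\ell(0)$.

At the point $(s',w')=(u\zeta',w')$, the newest linearizations of (12) and of the constraints from $\mathcal F_j$ vanish. The vector $(s-s',w-w')$ is a positive combination of their gradients, with coefficients $m_i$ and $\mu_\ell/\ell(\zeta)$. Moreover,
$$s'/u'-\zeta_{j+1}=(I-\tfrac12Q_j)(\zeta-\zeta_j)+O(t^\gamma), \tag{22}$$
where $Q_j$ is the orthogonal projection onto the span of the gradients in $\mathcal F_j$.

**Stability.** Each factor $I-\frac12Q_j$ has norm at most $1$. It preserves the length of a vector only if $Q_j$ annihilates that vector, and then it leaves the vector fixed. The range of $Q_j$ contains the edge $\zeta_j-\zeta_{j+1}$, and the edges span the space. So the product over one period has a norm $\vartheta<1$.

Fix a small $\delta>0$. Take $t_0$ so small that the errors in (22) are at most $(1-\vartheta)\delta/n$. If $|s_0/u_0-\zeta_0|<\delta$, then $s_N/u_N$ stays within $2\delta$ of $\zeta_N$, and it returns within $\delta$ of $\zeta_0$ after each period.

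The linearization of (21) at time $i$ has at time $i+l$ the value
$$u_i\,\ell(s_i/u_i)\,\bigl[u_{i+l}\,\ell(s_{i+l}/u_{i+l})-\tfrac12u_i\,\ell(s_i/u_i)\bigr].$$
For $1\le l\le r$, the ratio $u_{i+l}/u_i$ is close to $1$. When $\delta$ and $t_0$ are small, (19) makes this value negative, except in the cases of equality already used. The older linearizations of (12) hold as before.

Thus the sequence is (2), and (13) gives the lower bound. The conditions on $x_0$, taken with strict inequalities, define a nonempty open set with $0$ in its closure. ∎

## Remarks

**The assumption on Problem I.** For quadratic data it follows from Belousov's theorem [8, Fact 2.2]: a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its minimum there.

Put $\bar g=g(\bar x,\bar v)$, and minimize $\tau\ge0$ subject to $f-\bar g\le\tau$ and all $a_i\le\tau$. Suppose the minimum $\tau$ were positive. The Kuhn–Tucker conditions would give $\lambda_0\ge0$ and $\lambda\ge0$ with $\lambda_0(f-\bar g)+\lambda^Ta\ge\tau$ everywhere. For $v=(\bar v+\lambda)/(1+\lambda_0)$, the quadratic $g(\cdot,v)$ would then attain a minimum greater than $\bar g$. This contradicts dual optimality.

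**Depth one.** If the depth is at most $1$, then (6) and (7) give $d_{N+1}\le C|x_{N+1}-x_N|$. By (3), convergence is then geometric for every memory. Depth $2$ is therefore the first at which bounded memory can fail. There the system (12), (14) has five variables, and its worst error has exact order $N^{-1/2}$ for each fixed $r\ge2$.

**Scope.** The lower bounds concern the rule (2), and not every algorithm for Problem I. The sequence in the last theorem is unchanged if some of the older stored inequalities are discarded or replaced by nonnegative combinations, since only the newest ones carry positive multipliers. We have not determined the best base of the exponential in $r$.

## References

1. P. Huard, "Dual programs", *IBM Journal of Research and Development* **6**, 137–139 (1962).
2. P. Wolfe, "A duality theorem for non-linear programming", *Quarterly of Applied Mathematics* **19**, 239–244 (1961).
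3. B. N. Pshenichnyi, "Newton's method for the solution of systems of equalities and inequalities", *Mathematical Notes* **8**, 827–830 (1970).
4. S. M. Robinson, "Extension of Newton's method to nonlinear functions with values in a cone", *Numerische Mathematik* **19**, 341–347 (1972).
5. N. Devanathan and S. Boyd, "Polyak minorant method for convex optimization", arXiv:2310.07922.
6. C. H. J. Pang, "Set intersection problems: supporting hyperplanes and quadratic programming", *Mathematical Programming* **149**, 329–359 (2015). A pigeonhole argument among stored half-spaces is used there, in the regular case.
7. T. Wang and J.-S. Pang, "Global error bounds for convex quadratic inequality systems", *Optimization* **31**, 1–12 (1994).
8. J. M. Borwein, G. Li and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semi-algebraic convex sets", arXiv:1304.7965.
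9. F. Orabona and R. D'Orazio, "New perspectives on the Polyak stepsize: surrogate functions and negative results", arXiv:2505.20219. They exhibit cycles of the memoryless step for one inconsistent inequality. Our examples, with $u$ held fixed, use cycles of the same kind which survive memory.
10. J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *Journal of Mathematical Analysis and Applications* **83**, 495–530 (1981).
11. A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* **49**, 263–265 (1952). The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.
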